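# Second-Order Margins without a State-Space Mesh: Stability Guarantee for Nested Models of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based stability analysis bounds a function from finitely many values and adds a margin for the points in between. Ito and Fujimoto obtained $O(\tau^2)$ margins for nested models on a mesh of interval $\tau$, which has at least order $\tau^{-n}$ vertices in dimension $n$. This study keeps the second order and removes $n$ from the exponent. We assume that the function is given on a box as a composition of $C^2$ operations with known derivative bounds, and that the graph of this composition has treewidth $w$. Each operation is sampled only on a grid of its own arguments. The maximum is then enclosed within $O(\tau^2)$ by $O(\tau^{-(w+3)}\log(2/\tau))$ arithmetic operations. For fixed $w$, the hidden constants are polynomial in the size of the model, its bounds, and the gains along its paths. The exponent of $1/\varepsilon$ for accuracy $\varepsilon$ is thus $(w+3)/2$, compared with $n/2$ for the mesh and $w+1$ for first-order treewidth methods. For deterministic methods and black-box operations, it cannot be lower than $(w+1)/2$. Under the strong exponential time hypothesis, it cannot be lower than $(w-1)/2$ even for explicit quadratic operations, if the remaining cost is to be polynomial. The method is applied to robust Lyapunov conditions for networked systems.

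## 1 Introduction

A Lyapunov certificate for a learned model is an inequality that must hold at every state of a region. Sampling-based methods check it at finitely many states and protect the other states by a margin. Lipschitz constants give margins proportional to the sampling interval $\tau$ [2]. Ito and Fujimoto [1, Theorems 1 and 2] obtained margins proportional to $\tau^2$ for nested classes that include Gaussian processes (GPs) and deep neural networks (DNNs). Their algorithm uses the nested structure to compute the margin, but the samples still fill the state space. Accuracy $\varepsilon$ therefore requires order $\varepsilon^{-n/2}$ vertices.

Earlier work that bears on this cost falls into three groups.

Firstly, higher-order local models enlarge the cells on which an inequality can be checked [3–5]. They still subdivide the state space. Compositional structure is known to allow compact neural representations in high dimensions [6, 7], but a representation does not by itself certify an inequality.

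Secondly, sparsity can replace the dimension by a graph parameter. Variable elimination maximizes a sum of local terms over a grid at a cost exponential in the treewidth $w$ [8]. The closest result for nested functions is that of Bienstock and Muñoz [9]. For polynomial problems of fixed degree, they obtain feasibility and optimality within a scaled tolerance $\varepsilon$ from a linear program of size $O(n\varepsilon^{-(w+1)}\log(1/\varepsilon))$. This covers polynomial compositions, with the intermediate values as variables, and it also allows general constraints. It is a first-order method: the intermediate values are resolved to precision $\varepsilon$.

Thirdly, quadratic bounds have been exploited for special structures. Quadratic programs with $d$ nonconvex directions can be approximated with exponent $d/2$ [10]. Max-plus methods for optimal control expand value functions in paraboloids [11, 12]. These methods follow a recursion in time, and their cost is exponential in the number of values carried from one step to the next.

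The challenge is to have the second order and the treewidth exponent together for an arbitrary composition. Rounding an intermediate value to a grid causes a first-order error, and we avoid this by discretizing multipliers that pass between the operations. Our contributions are as follows.

1. Section 3.1: For compositions of $C^2$ operations with known bounds on a box, we obtain second-order bounds at cost $O(\tau^{-(w+3)}\log(2/\tau))$ (Theorem 1). Convex nonsmooth operations are allowed if they enter monotonically (Theorem 2).
2. Section 3.1: We show that the resulting exponent $w/2+O(1)$ is optimal up to the additive constant. For explicit operations, this assumes the strong exponential time hypothesis (SETH) (Theorem 3).
3. Sections 4 and 5: We certify robust stability without a mesh of the state space (Theorem 4). For chain networks with polynomially bounded data and a fixed number of global signals, the cost is polynomial in $n$ (Corollary 1).

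Several ingredients come from earlier work. For a chain of operations, our local tables are of the max-plus type used by Fleming and McEneaney [11]. Cancelling first-order errors with adjoint variables is a known device [13], as is fast convolution in dynamic programming [14, 15]. The new step is a decomposition with explicit second-order margins that is valid on every computation graph and does not increase its treewidth.

***Remainder of this paper:*** Section 2 formulates the problems, and Section 3 develops the bounding method. Sections 4 and 5 apply it to stability, and Section 6 concludes.

***Tips for readers:*** Sections 3.1, 3.2, and 5 give a quick overview. Lemma 3 contains the central estimate.

***Notation:*** A box is a product of compact intervals, which may be single points. The $\tau$-grid of an interval is the coarsest equally spaced set that contains both ends and has spacing at most $\tau$. The grid of a box is the product of such grids. We write $(t)_+=\max\{t,0\}$. Constants hidden in exponents such as $H^{O(1)}$ are absolute.

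## 2 Problem setting

### 2.1 Target systems

Let $\mathbb X\subset\mathbb R^n$ be a box with the origin in its interior. Consider a locally Lipschitz closed-loop system $\dot x=f(x)$ with the uncertainty description of [1]:
$$
|f_s(x)-\mu_s(x)|\le\sigma_s(x)\qquad(x\in\mathbb X,\ s=1,\dots,n).
$$
The known continuous functions $\mu$ and $\sigma$ include the controller. For a $C^1$ function $V$, we have $\dot V\le W$ on $\mathbb X$, where
$$
W(x):=\max_{\alpha\in[-1,1]^n}\sum_{s=1}^n\partial_sV(x)\big(\mu_s(x)+\alpha_s\sigma_s(x)\big).\tag{1}
$$

### 2.2 Main problems

For levels $\gamma_{\rm T}<\gamma_{\rm A}$, consider the conditions

- (C1) $V>\gamma_{\rm A}$ on the boundary of $\mathbb X$;
- (C2) $W<0$ on $\{x\in\mathbb X:\gamma_{\rm T}\le V(x)\le\gamma_{\rm A}\}$.

They imply practical stability, as in [1, Proposition 1]. Indeed, $W$ has a negative upper bound on the compact set in (C2). A trajectory starting in $\{x\in\mathbb X:V\le\gamma_{\rm A}\}$ therefore stays there, enters $\{V\le\gamma_{\rm T}\}$ in finite time, and remains in it.

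***Problem 1 (Stability analysis):*** Certify (C1) and (C2) without a mesh of $\mathbb X$.

***Problem 2 (Bounding):*** For a nested function $\Phi$ and a box $\mathbb B\subseteq\mathbb X$, find an upper bound of $\Phi$ on $\mathbb B$ that exceeds the maximum by only $O(\tau^2)$.

## 3 Proposed method: Second-order margins from local samples

### 3.1 Summary of solutions to Problem 2

A *circuit* describes $\Phi$ as a composition of $C^2$ operations, called *gates*, with known bounds. Gate $j$ has $k_j$ arguments, and $R$ bounds all values. The *size parameter* $H$ bounds the number of variables, the derivative bounds, and the path gains. These notions and the width are defined in Section 3.2.

**Theorem 1 (Second-order margins at a cost governed by treewidth).** *Let $\Phi$ have a circuit on $\mathbb X$ with size parameter $H$, and let an elimination order of width $w$ be given. The constants $C_1,C_2\le H^{O(1)}$ in (8) and (9) have the following properties for every box $\mathbb B\subseteq\mathbb X$ and every $\tau\in(0,1]$.*

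*(i) Algorithm 1 returns a number $U$ and a point $\hat x\in\mathbb B$ such that*
$$
\Phi(\hat x)\le\max_{\mathbb B}\Phi\le U\le\Phi(\hat x)+(C_1+C_2)\tau^2.\tag{2}
$$

*(ii) It evaluates gate $j$ at no more than $(2R/\tau+2)^{k_j}$ points. The number of further arithmetic operations is at most*
$$
H^{O(w+1)}\,\tau^{-(w+3)}\log(2/\tau).\tag{3}
$$

*(iii) On every simplex in $\mathbb X$ with edges of length at most $\tau$, the linear interpolation $\Phi^{\rm I}$ of the vertex values satisfies $|\Phi-\Phi^{\rm I}|\le C_1\tau^2$.*

*Proof.* See Section 3.5. ∎

**Remark 1 (Contribution of Theorem 1).** Statement (iii) is the second-order property of [1, Theorem 1]. To bound $\Phi$ from (iii), one must visit every vertex of a mesh. Statements (i) and (ii) give a bound of the same order without doing so. Lower bounds follow by applying the theorem to $-\Phi$. For accuracy $\varepsilon\in(0,1]$, the choice $\tau=(\varepsilon/(C_1+C_2))^{1/2}$ turns (3) into
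$$
H^{O(w+1)}\,\varepsilon^{-(w+3)/2}\log(2/\varepsilon).\tag{4}
$$
This exponent improves on the mesh when $w+3<n$, and on the first-order exponent $w+1$ when $w\ge2$.

**Theorem 2 (Extension to monotone convex gates).** *Suppose that the circuit also contains monotone convex gates (Definition 3). With the changes to Algorithm 1 and $C_2$ given in Section 3.6, (2) and (3) remain valid, and so does the upper margin $\Phi-\Phi^{\rm I}\le C_1\tau^2$. Each such gate is evaluated at no more than $2R/\tau^2+2$ points.*

*Proof.* See Section 3.6. ∎

SETH states that for every $\delta>0$ there is a $k$ for which $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

**Theorem 3 (Limits of the exponent).** *Fix $w\ge2$. Consider deterministic algorithms that approximate $\max_{\mathbb X}\Phi$ within $\varepsilon$ for circuits of treewidth at most $w$.*

*(i) If the gates are accessible only through evaluations and their bounds, then $\Omega(\varepsilon^{-(w+1)/2})$ evaluations are necessary in the worst case, even with $H=w+1$.*

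*(ii) Assume SETH, and let $\beta<(w-1)/2$. No algorithm runs in time $\varepsilon^{-\beta}$ times a polynomial in $H$ and the input length, even if all gates are explicit rational polynomials of degree at most two.*

*(iii) If terminal gates $-|z-c|$ are also allowed, then (ii) holds for every $\beta<w-1$.*

*Proof.* See Appendix E. ∎

**Remark 2 (Contribution of Theorem 3).** Suppose that a method had margins $H^{O(1)}\tau^{r}$ at cost $\mathrm{poly}(H)\,\tau^{-(w+c)}$ for every $w$, with $r>2$ and $c$ fixed. Its exponent $(w+c)/r$ would contradict (ii) for large $w$. Under SETH, the second order is therefore the best possible at this cost, however smooth the gates are. By (iii), the factor two in the exponent is lost if concave kinks are admitted.

### 3.2 Details of circuits

**Definition 1 (Circuit).** A circuit consists of gates $j=1,\dots,J$ with values
$$
z_j(x)=g_j\big((z_e(x))_{e\in E_j},(x_i)_{i\in S_j}\big),\qquad E_j\subseteq\{1,\dots,j-1\},\quad S_j\subseteq\{1,\dots,n\}.
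$$
Put $k_j=|E_j|+|S_j|$, and let $d_e$ be the number of gates $j$ with $e\in E_j$. Gate $e$ is *terminal* if $d_e=0$ and *internal* otherwise. The circuit represents
$$
\Phi(x)=\sum_{j\text{ terminal}}z_j(x).
$$
The following data are known.

- A number $R\ge1$ with $\mathbb X\subseteq[-R,R]^n$.
- For each internal gate $e$, a compact interval $Z_e\subseteq[-R,R]$ containing $z_e(\mathbb X)$.
- For each gate $j$, bounds that hold on the product of $Z_{E_j}:=\prod_{e\in E_j}Z_e$ and the sides of $\mathbb X$ indexed by $S_j$. On this box, $g_j$ is $C^2$ and
$$
|g_j|\le R,\qquad|\partial g_j/\partial z_e|\le L_{je},\qquad\sum_{i\in S_j}|\partial g_j/\partial x_i|\le\ell_j,\qquad\|\nabla^2g_j\|\le K_j,
$$
where the last norm is the spectral norm.

The *path gain* $\Gamma_{ej}$ is the sum, over all directed paths from gate $e$ to gate $j$, of the product of the bounds $L$ along the path. We set $\Gamma_{jj}=1$. A *size parameter* is any number $H\ge\max\{2,n,J,R,L_{je},\ell_j,K_j,\Gamma_{ej}\}$.

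**Definition 2 (Treewidth).** The graph of a circuit has one vertex for each state coordinate and each internal gate. The *scope* of gate $j$ consists of its arguments, together with $j$ itself if $j$ is internal. Two vertices are adjacent if they share a scope.

Eliminating a vertex means joining its neighbors pairwise and deleting it. The *width* of an elimination order is the largest number of neighbors of a vertex at its elimination. The *treewidth* is the smallest width of an order.

For fixed treewidth, an optimal order can be found in linear time [18]. We will bound widths by the following standard test. Suppose that a sequence of *bags*, each with at most $w+1$ vertices, covers every scope, and that each vertex lies in consecutive bags. Then eliminating the vertices in the order of their last bags has width at most $w$.

### 3.3 Examples of circuits

The class $\mathcal F(N)$ of [1] is generated from $C^2$ basis functions by repeatedly forming $h(\sum_s\phi_s\psi_s)$ with a univariate $C^2$ function $h$.

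**Proposition 1 (Nested functions).** *Let $\Phi\in\mathcal F(N)$. Suppose that bounds up to the second derivative are known for each basis function on $\mathbb X$, and for each $h$ on a known interval containing the range of its argument. Then $\Phi$ has a circuit.*

*Proof.* Make each basis function a gate whose arguments are the coordinates on which it depends. Make each product, each addition, and each $h$ a further gate. Interval arithmetic supplies the remaining intervals and bounds. ∎

The condition on $h$ holds for the sine, cosine, sigmoid, and hyperbolic tangent.

**Proposition 2 (Functions of a few sums).** *Let $\Phi(x)=g\big(\sum_{i=1}^nh_i(x_i)\big)$ with $h_i$ taking values in $\mathbb R^d$. Suppose that $g$ and the $h_i$ are $C^2$ with known bounds on the relevant boxes. Then $\Phi$ has a circuit of treewidth at most $d+1$.*

*Proof.* Use the partial sums $z_{i,k}=z_{i-1,k}+h_{ik}(x_i)$, with $z_{0,k}$ omitted, and the terminal gate $g$. The bags $\{x_i,z_{i,1},\dots,z_{i,k},z_{i-1,k},\dots,z_{i-1,d}\}$, in lexicographic order of $(i,k)$, pass the test above. ∎

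This covers a smooth DNN whose first hidden layer has $d$ neurons, whatever its input dimension and depth. It also covers a GP mean with $d$ data points and a squared exponential kernel with a diagonal length-scale matrix. Section 5 treats networked systems.

### 3.4 Details of the algorithm

Consider $z_1\equiv c$ and $\Phi=x_1(z_1-c)$ with $x_1\in[-1,1]$. The maximum is zero, but moving $z_1$ by $\tau/2$ changes it to $\tau/2$. Thus the gates cannot simply exchange rounded values.

Instead, each gate that uses $z_e$ adds a quadratic function of $z_e$ to its own objective. The gate that produces $z_e$ subtracts the sum of these functions.

**Definition 4 (Weights and multipliers).** In increasing order of $j$, let
$$
v_j=1+\ell_j+\sum_{e\in E_j}L_{je}v_e.
$$
For terminal gates, let $\Lambda_j=1$ and $A_j=0$. In decreasing order of the internal gates $e$, let
$$
a_{je}=1+\Lambda_jK_j+(A_j+1)\frac{v_jL_{je}}{v_e},\qquad A_e=\sum_{j:\,e\in E_j}a_{je},\qquad\Lambda_e=\sum_{j:\,e\in E_j}\Lambda_jL_{je}.\tag{5}
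$$
A *multiplier* is a family $p=(p_{je})$ of real numbers indexed by the pairs with $e\in E_j$. It is *admissible* if
$$
p_{je}\in\tau\mathbb Z,\qquad|p_{je}|\le\bar p_{je}:=a_{je}R+\Lambda_jL_{je}+1.
$$
For internal $e$, put $P_e=\sum_jp_{je}$ and $\bar P_e=\sum_j\bar p_{je}$. For terminal $j$, put $P_j=\bar P_j=1$.

For $\zeta\in Z_{E_j}$, define the local objective and its table by
$$
F_j(\zeta,x,p)=\sum_{e\in E_j}\Big(\frac{a_{je}}2\zeta_e^2-p_{je}\zeta_e\Big)-\Big(\frac{A_j}2g_j(\zeta,x)^2-P_j\,g_j(\zeta,x)\Big),\tag{6}
$$
$$
\psi_j(x,p)=\tau^2\Big\lceil\tau^{-2}\min_{\zeta\text{ in the }\tau\text{-grid of }Z_{E_j}}F_j(\zeta,x,p)\Big\rceil.\tag{7}
$$
If $E_j$ is empty, no minimization is needed. The table $\psi_j$ depends only on $(x_i)_{i\in S_j}$, $(p_{je})_{e\in E_j}$, and $P_j$. The margin constants are
$$
C_1=\frac12\sum_j\Big(|E_j|+d_j^2+\Lambda_jK_j|S_j|+(A_j+1)v_j\ell_j\Big),\tag{8}
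$$
$$
C_2=J+\frac18\sum_j\sum_{e\in E_j}\Big(a_{je}+(\bar P_j+A_jR)K_j\Big).\tag{9}
$$

> **Algorithm 1.**
> *Input:* a circuit, an elimination order, $\mathbb B$, and $\tau$.
> 1. Compute the weights (5).
> 2. Evaluate each gate on the $\tau$-grid of its own arguments, with the state coordinates restricted to $\mathbb B$.
> 3. Build the tables (7).
> 4. By Lemma 5, find the maximum $\Psi$ of $\sum_j\psi_j(x,p)$ over the points $x$ of the $\tau$-grid of $\mathbb B$ and the admissible $p$. Let $(\hat x,\hat p)$ attain it.
> 5. Return $U=\Psi+C_1\tau^2$ and $\hat x$.

The analysis uses five lemmas. We write $z_{E_j}(x)=(z_e(x))_{e\in E_j}$.

**Lemma 1 (Size of the constants).** *All of $v_j,\Lambda_j,a_{je},A_j,\bar p_{je},\bar P_j,C_1,C_2$ are at most $H^{O(1)}$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Cancellation).** *For every $x\in\mathbb X$ and every multiplier $p$,*
$$
\sum_jF_j(z_{E_j}(x),x,p)=\Phi(x).
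$$

*Proof.* For an internal gate $e$, the terms added by its users sum to $A_ez_e^2/2-P_ez_e$, which gate $e$ subtracts. The last bracket in (6) contributes $z_j$ for each terminal gate. ∎

**Lemma 3 (Lower estimate).** *For every $x\in\mathbb X$, there are an admissible $p$ and a vector $\nu\in\mathbb R^n$ with the following property. For all $x'\in\mathbb X$ with $\|x'-x\|_\infty\le\tau$, and for arbitrary, independently chosen $\zeta^{j}\in Z_{E_j}$,*
$$
\sum_jF_j(\zeta^{j},x',p)\ge\Phi(x)+\nu^\top(x'-x)-C_1\tau^2.\tag{10}
$$

*Proof.* See Appendix B. ∎

**Lemma 4 (Upper estimate).** *For every $x\in\mathbb X$ and every admissible $p$, we have $\sum_j\psi_j(x,p)\le\Phi(x)+C_2\tau^2$.*

*Proof.* See Appendix C. ∎

**Lemma 5 (Elimination).** *Steps 3 and 4 of Algorithm 1 can be carried out within the operation count (3).*

*Proof.* See Appendix D. ∎

**Remark 3 (Exact decomposition).** If nothing is rounded in the proof of Lemma 3, it combines with Lemma 2 to give
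$$
\Phi(x)=\max_p\sum_j\min_{\zeta\in Z_{E_j}}F_j(\zeta,x,p).
$$
Every nested function is thus a maximum of sums of local terms. The gates no longer have to agree on the intermediate values.

### 3.5 Proof of Theorem 1

Let $x$ maximize $\Phi$ on $\mathbb B$, and take $p$ and $\nu$ from Lemma 3. The point $x$ is a convex combination of the corners of a grid cell. Hence one corner $x'$ satisfies $\nu^\top(x'-x)\ge0$. Apply (10) with the minimizers in (7) as $\zeta^j$. This gives
$$
\Psi\ge\sum_j\psi_j(x',p)\ge\max_{\mathbb B}\Phi-C_1\tau^2.
$$
Lemma 4 gives $\Psi\le\Phi(\hat x)+C_2\tau^2$. These two inequalities prove (i).

Each argument of a gate has at most $2R/\tau+2$ grid values. Together with Lemmas 1 and 5, this proves (ii) and the bounds on $C_1$ and $C_2$.

For (iii), let $x$ lie in the simplex and let $x'$ be one of its vertices. Lemma 2 and (10) with $\zeta^j=z_{E_j}(x')$ give
$$
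\Phi(x')\ge\Phi(x)+\nu^\top(x'-x)-C_1\tau^2.
$$
Averaging with the barycentric weights of $x$ removes the linear term, so $\Phi(x)-\Phi^{\rm I}(x)\le C_1\tau^2$. Negating the terminal gates leaves all bounds unchanged and gives the other inequality. ∎

### 3.6 Details of monotone convex gates and proof of Theorem 2

For $x\in\mathbb X$, define the *adjoints* backward, with all derivatives taken at the true values:
$$
\lambda_j=1\ \ (j\text{ terminal}),\qquad\lambda_{je}=\lambda_j\frac{\partial g_j}{\partial z_e},\qquad\lambda_e=\sum_{j:\,e\in E_j}\lambda_{je}\ \ (e\text{ internal}).\tag{11}
$$

**Definition 5 (Monotone convex gate).** Such a gate has a single argument $z_e$. It is convex and $L_{je}$-Lipschitz on $Z_e$, with $|g_j|\le R$. Its derivative in (11) is a chosen subgradient of modulus at most $L_{je}$, and we require $\lambda_j\ge0$ for every $x\in\mathbb X$. We set $K_j=\ell_j=0$.

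The convex outer functions in the class $\mathcal F^+(N)$ of [1] satisfy this sign condition. Their outputs enter only sums, products of nonnegative values, and nondecreasing functions.

For such a gate, use the $\tau^2$-grid of $Z_e$ in Step 2 and in (7), and add
$$
a_{je}R+\bar p_{je}+(\bar P_j+A_jR)L_{je}\tag{12}
$$
to $C_2$. We check the lemmas in turn.

- Lemmas 1 and 2 are unaffected.
- The proof of Lemma 3 uses second derivatives only in (14). For this gate, (14) follows from the subgradient inequality and $\lambda_j\ge0$.
- The number (12) is a Lipschitz constant of $F_j$ in $\zeta$. Moving to the $\tau^2$-grid therefore preserves Lemma 4.
- Direct minimization builds the table in $H^{O(1)}\tau^{-3}$ operations for a terminal gate. For an internal gate it takes $H^{O(1)}\tau^{-4}$ operations, and then $w\ge1$. Both counts lie within (3).

Section 3.5 now applies, except for the final negation. ∎

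## 4 Solution to Problem 1

The set in (C2) is not a box. We handle it by one further gate. For $\theta>0$, define on $\mathbb X\times[-1,1]^n$
$$
\Phi_\theta(x,\alpha)=\sum_{s=1}^n\partial_sV(\mu_s+\alpha_s\sigma_s)-\theta\big[(\gamma_{\rm T}-V)_+^3+(V-\gamma_{\rm A})_+^3\big].
$$
The penalty is a $C^2$ function of $V$. The $\alpha_s$ are treated as additional coordinates.

**Theorem 4 (Stability certificate).** *Suppose that $-V$ and $\Phi_\theta$ have circuits with size parameter $H$ and elimination orders of width at most $w$. Run Algorithm 1 for $-V$ on each of the $2n$ faces of $\mathbb X$, and for $\Phi_\theta$ on $\mathbb X\times[-1,1]^n$.*

*(i) If $U<-\gamma_{\rm A}$ on every face and $U<0$ for $\Phi_\theta$, then (C1) and (C2) hold.*

*(ii) Let $\varepsilon\in(0,1]$, $\eta>0$, and $\overline W\ge\max\{0,\max_{\mathbb X}W\}$. Suppose that*

- *$V\ge\gamma_{\rm A}+\varepsilon$ on the boundary of $\mathbb X$;*
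- *$W\le-\varepsilon$ on $\{x\in\mathbb X:\gamma_{\rm T}-\eta\le V\le\gamma_{\rm A}+\eta\}$;*
- *$\theta\ge(\overline W+\varepsilon)/\eta^3$.*

*Then the tests in (i) succeed whenever $(C_1+C_2)\tau^2<\varepsilon$ for both circuits, and this can be achieved within the operation count (4).*

*Proof.* The penalty vanishes on the set in (C2), so $\max_\alpha\Phi_\theta=W$ there by (1). Thus (i) follows from (2).

For (ii), we have $\Phi_\theta\le W\le-\varepsilon$ where $\gamma_{\rm T}-\eta\le V\le\gamma_{\rm A}+\eta$. Elsewhere, $\Phi_\theta\le\overline W-\theta\eta^3\le-\varepsilon$. On the faces, $-V\le-\gamma_{\rm A}-\varepsilon$. By (2), each returned bound exceeds the corresponding maximum by less than $\varepsilon$. ∎

**Remark 4 (Contribution of Theorem 4).** If (C1) and (C2) hold, compactness provides $\varepsilon$ and $\eta$ as in (ii). The test therefore succeeds for a large enough $\theta$ and then a small enough $\tau$. Note that $H$ depends on $\theta$.

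## 5 Demonstration with a networked system

Write $x_{[s]}=(x_i)_{|i-s|\le\rho}$, omitting indices outside $\{1,\dots,n\}$. Suppose that
$$
V=\sum_{s=1}^nV_s(x_s,\dots,x_{s+\rho}),\qquad m_k=\sum_{s=1}^nh_{ks}(x_{[s]})\quad(k=1,\dots,q),
$$
and that $\mu_s$ and $\sigma_s$ are functions of $x_{[s]}$ and $m=(m_1,\dots,m_q)$. Each local function may be a smooth GP or DNN model. The global signals $m$ can describe mean-field coupling or a broadcast control input.

**Corollary 1 (Polynomial cost in the number of states).** *Fix $\rho$ and $q$. Suppose that the $V_s$ are $C^3$ and that the $h_{ks}$, $\mu_s$, and $\sigma_s$ are $C^2$. Suppose that they and their derivatives have known bounds polynomial in $n$, for $x\in\mathbb X$ and $m$ in a known box containing its range. Let these two boxes, the levels, and $\theta$ also be polynomially bounded. Under the hypotheses of Theorem 4 (ii), conditions (C1) and (C2) are certified with*
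$$
\mathrm{poly}(n)\,\varepsilon^{-(\rho+q+5/2)}\log(2/\varepsilon)
$$
*arithmetic operations and evaluations of local functions.*

*Proof.* Put $h_{0s}=V_s$ and use the partial sums $z_{s,k}=z_{s-1,k}+h_{ks}$ for $k=0,\dots,q$. Then $z_{n,0}=V$ and $z_{n,k}=m_k$ for $k\ge1$. The terminal gates are the negated penalty and the terms $\partial_sV(\mu_s+\alpha_s\sigma_s)$. The $s$th term depends only on $x_{[s]}$, $m$, and $\alpha_s$.

For each $s$, take the bags
$$
\{x_{[s]},\,m,\,z_{s,0},\dots,z_{s,k},\,z_{s-1,k},\dots,z_{s-1,q}\}\qquad(k=0,\dots,q),
$$
followed by $\{x_{[s]},m,z_{s,0},\dots,z_{s,q},\alpha_s\}$. They pass the test of Section 3.2 with $w=2\rho+2q+2$.

Any two gates are joined by at most one path, and all gains between partial sums equal one. Hence $H$ is polynomial in $n$. The circuit for $-V$ has the terminal gates $-V_s$ and width at most $\rho$. Since $k_j\le w+1$, the evaluations also fit within (4), and Theorem 4 applies. ∎

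For nearest-neighbor coupling with one global signal ($\rho=q=1$), the bound $w\le6$ gives the following comparison.

| Method | Order of the margin | Exponent of $1/\varepsilon$ |
|---|---|---|
| State-space mesh [1] | 2 | $n/2$ |
| Discretized intermediate values, as in [9] | 1 | $7$ |
| Algorithm 1 | 2 | $9/2$ |

Here every state is needed again after $m$ has been computed. A recursion following the order of evaluation would have to carry all $n$ states. Algorithm 1 avoids this because its elimination order need not respect the direction of the circuit.

## 6 Conclusion

On a box, second-order margins for nested $C^2$ models with known bounds do not require a mesh of the state space. The exponent of $1/\varepsilon$ is $w/2+O(1)$, and this is optimal up to the additive constant in the senses of Theorem 3.

The operation count improves on a mesh only when $w+3<n$, which densely coupled models need not satisfy. The factor $H^{O(w+1)}$ has not been optimized, and $H$ can grow exponentially with depth if the path gains do. No numerical experiments are reported. Closing the additive gap in the exponent remains open.

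## Appendix A. Proof of Lemma 1

Unrolling the recursions gives
$$
\Lambda_e=\sum_{j\text{ terminal}}\Gamma_{ej},\qquad v_j=\sum_e\Gamma_{ej}(1+\ell_e).
$$
Both are at most $H^{O(1)}$. Put $b_e=A_ev_e$. By (5),
$$
b_e=s_e+\sum_{j:\,e\in E_j}L_{je}b_j,\qquad s_e:=\sum_{j:\,e\in E_j}\big[(1+\Lambda_jK_j)v_e+v_jL_{je}\big].
$$
Thus $b_e=\sum_j\Gamma_{ej}s_j\le H^{O(1)}$. Since $v_e\ge1$, we have $a_{je}\le A_e\le b_e$. The remaining constants are sums of at most $H^{O(1)}$ bounded-length products of these quantities and the data. ∎

## Appendix B. Proof of Lemma 3

Write $z_e=z_e(x)$ and take the adjoints (11). Backward induction gives $|\lambda_j|\le\Lambda_j$ and $|\lambda_{je}|\le\Lambda_jL_{je}$.

Let $p_{je}$ be a point of $\tau\mathbb Z$ nearest to $a_{je}z_e+\lambda_{je}$. Since $\tau\le1$, this multiplier is admissible. Moreover,
$$
p_{je}=a_{je}z_e+\lambda_{je}+\delta_{je},\qquad P_j=A_jz_j+\lambda_j+\delta_j,
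$$
with $|\delta_{je}|\le\tau$ and $|\delta_j|\le d_j\tau$. For internal $j$, the second identity follows by summing the first over the users of $j$. For terminal $j$, it reads $1=1$.

Fix a gate $j$ and put
$$
u=\zeta^j-z_{E_j}(x),\qquad\xi=x'-x,\qquad\Delta=g_j(\zeta^j,x')-z_j.
$$
Let $D_j=F_j(\zeta^j,x',p)-F_j(z_{E_j}(x),x,p)$. Expanding the squares in (6) gives
$$
D_j=\Big(\lambda_j\Delta-\sum_{e\in E_j}\lambda_{je}u_e\Big)+\sum_{e\in E_j}\Big(\frac{a_{je}}2u_e^2-\delta_{je}u_e\Big)-\frac{A_j}2\Delta^2+\delta_j\Delta.\tag{13}
$$

Let $\nu_j\in\mathbb R^n$ be $\lambda_j$ times the gradient of $g_j$ in its state arguments, at the true values. The domain of $g_j$ is convex, so Taylor's theorem gives
$$
\lambda_j\Delta-\sum_e\lambda_{je}u_e\ge\nu_j^\top\xi-\frac{\Lambda_jK_j}2\Big(\sum_eu_e^2+|S_j|\tau^2\Big).\tag{14}
$$
The rounding terms satisfy
$$
-\delta_{je}u_e\ge-\tfrac12(u_e^2+\tau^2),\qquad\delta_j\Delta\ge-\tfrac12(\Delta^2+d_j^2\tau^2).
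$$
Finally, $|\Delta|\le\sum_eL_{je}|u_e|+\ell_j\tau$. The Cauchy–Schwarz inequality and the definition of $v_j$ yield
$$
\Delta^2\le\Big(\sum_eL_{je}v_e+\ell_j\Big)\Big(\sum_e\frac{L_{je}}{v_e}u_e^2+\ell_j\tau^2\Big)\le v_j\Big(\sum_e\frac{L_{je}}{v_e}u_e^2+\ell_j\tau^2\Big).
$$

Insert these estimates into (13). The coefficient of $u_e^2/2$ becomes
$$
a_{je}-1-\Lambda_jK_j-(A_j+1)v_jL_{je}/v_e,
$$
which is zero by (5). Hence
$$
D_j\ge\nu_j^\top\xi-\frac{\tau^2}2\Big(|E_j|+d_j^2+\Lambda_jK_j|S_j|+(A_j+1)v_j\ell_j\Big).
$$
Summing over $j$ and using Lemma 2 proves (10) with $\nu=\sum_j\nu_j$. Both $p$ and $\nu$ depend only on $x$ and $\tau$. ∎

## Appendix C. Proof of Lemma 4

On $Z_{E_j}$, we have
$$
\frac{\partial^2F_j}{\partial\zeta_e^2}=a_{je}-A_j\Big(\frac{\partial g_j}{\partial\zeta_e}\Big)^2+(P_j-A_jg_j)\frac{\partial^2g_j}{\partial\zeta_e^2}\le c_{je},
$$
where $c_{je}:=a_{je}+(\bar P_j+A_jR)K_j$.

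Suppose that $\varphi''\le c$ on an interval of length at most $\tau$, with $c\ge0$. Then the chord of $\varphi$ exceeds $\varphi$ by at most $c\tau^2/8$. For any $t$ in the interval, one endpoint therefore has a value at most $\varphi(t)+c\tau^2/8$.

Start at $z_{E_j}(x)$ and apply this to one coordinate after another. We reach a grid point at which $F_j$ has increased by at most $\tau^2\sum_ec_{je}/8$. The ceiling in (7) adds at most $\tau^2$. Summing over $j$ and using Lemma 2 proves the claim. ∎

## Appendix D. Proof of Lemma 5

*Initial tables.* By Lemma 1, each of the indices $x_i$, $\zeta_e$, $p_{je}$, and $P_j$ takes at most $G=H^{O(1)}/\tau$ values. Here we let $P_j$, for internal $j$, range over $\tau\mathbb Z\cap[-\bar P_j,\bar P_j]$. A scope is a clique of the graph, so it has at most $w+1$ vertices.

For fixed $x$ and $P_j$, the function $F_j$ is a function of $\zeta$ minus $\sum_ep_{je}\zeta_e$. We can therefore minimize over one $\zeta_e$ at a time, each time replacing the index $\zeta_e$ by $p_{je}$. There are at most $w+1$ passes, each costing $O(G^{w+2})$.

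*Reformulation.* A *relation* on a set of graph vertices is a set of tuples. Each tuple consists of

- a grid value for every state coordinate in the set;
- an integer *flow* for every gate in the set;
- an integer *score*.

Gate $j$ defines a relation on its scope, with one tuple for each entry of its table. The flow is $-p_{je}/\tau$ at $e\in E_j$, and $P_j/\tau$ at $j$ if $j$ is internal. The score is $\psi_j/\tau^2$.

Call a choice of one tuple from each relation *consistent* if the tuples agree on the state coordinates and the flows at every gate sum to zero. The flow condition says exactly that $P_e=\sum_jp_{je}$. Thus $\Psi/\tau^2$ is the largest total score of a consistent choice.

*Elimination.* The following two operations preserve the set of attainable total scores.

- *Merging* replaces two relations by one on the union of their vertex sets. For each pair of tuples that agree on the shared state coordinates, add the flows and the scores. A missing flow counts as zero.
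- *Removal* applies to a vertex that occurs in only one relation. A state coordinate is deleted from the tuples. For a gate, first discard the tuples with nonzero flow there, and then delete it.

Process the vertices in the given order. For each vertex, merge all relations containing it and then remove it. By induction, the vertex set of every relation between these stages is a clique of the current graph. The relation formed by the merges thus involves only the eliminated vertex and its neighbors, which are at most $w+1$ vertices.

At the end, merge the remaining relations, which contain only scores, and take the largest score. There are fewer than $J$ merges and at most $n+J$ removals.

*Cost.* Every partial flow at gate $e$ has modulus at most $2\bar P_e/\tau$. By (6), (7), and Lemma 1, every partial score has modulus at most $H^{O(1)}\tau^{-2}$. Each relation can therefore be stored as a Boolean array with at most
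$$
M=H^{O(w+1)}\,\tau^{-(w+1)}\,\tau^{-2}
$$
entries.

For each assignment of the state coordinates involved, a merge is a Boolean convolution in the flows and the score. Pad each of these at most $w+2$ axes by a constant factor, convolve by the fast Fourier transform, and record which entries are nonzero. The factor from padding is absorbed in $M$. A merge then costs $O(M\log M)$ in total, and a removal costs $O(M)$.

To recover $(\hat x,\hat p)$, store the relations and reverse the operations. Each reverse step needs one scan of an array. The total cost is within (3). ∎

## Appendix E. Proof of Theorem 3

*Statement (i).* This is the classical hidden-bump argument [17]. Put $k=w+1$ and use one terminal gate on $[0,1]^k$, with $R=\ell_1=K_1=1$. Fix a smooth nonnegative function $\varphi$ that is supported in $(0,1)^k$, satisfies these bounds, and has maximum $c>0$.

For small $\varepsilon$, let $N$ be the largest integer with $c/N^2>2\varepsilon$. Suppose that the algorithm makes fewer than $N^k$ evaluations on the zero function. Then one of the $N^k$ open subcubes of side $1/N$ contains no sample. A translate of $N^{-2}\varphi(Nx)$ supported in that subcube satisfies the same bounds and produces the same answers. The two maxima differ by more than $2\varepsilon$, which is a contradiction. Hence $N^k=\Omega(\varepsilon^{-k/2})$ evaluations are needed.

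*Statements (ii) and (iii).* We use the following result of Abboud, Bringmann, Hermelin, and Shabtay [16]: under SETH, for no $\delta>0$ can Subset Sum with $n$ items and target $T$ be solved in time $T^{1-\delta}n^{O(1)}$. Subset Sum is also the source of the hardness examples in [9].

Take an instance with positive integers $s_1,\dots,s_n\le T$. Put $d=w-1$ and $b=\lfloor T^{1/d}\rfloor+1$, so that $T<b^d$. Let $s_{ik}$ and $T_k$, for $k=0,\dots,d-1$, be the base-$b$ digits of $s_i$ and $T$.

A vector $x\in\{0,1\}^n$ solves the instance exactly when there are carries $c_1,\dots,c_{d-1}\in\{0,\dots,n\}$, with $c_0=c_d=0$, such that
$$
\sum_is_{ik}x_i=t_k:=T_k+b\,c_{k+1}-c_k\qquad(k=0,\dots,d-1).\tag{15}
$$
Enumerate the $(n+1)^{d-1}$ choices of carries. For each choice, define on $[0,1]^n$
$$
\Phi(x)=-\sum_{k=0}^{d-1}\Big|\frac{\sum_is_{ik}x_i-t_k}{b}\Big|^r-\sum_{i=1}^nx_i(1-x_i),
$$
with $r=2$ for (ii) and $r=1$ for (iii).

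Use the partial sums of $s_{ik}x_i/b$ as internal gates and the displayed summands as terminal gates. The bags in Proposition 2 show that the treewidth is at most $d+1=w$. The partial sums lie in $[0,n]$, and $|t_k/b|\le n+1$. For fixed $w$, the parameter $H$ is therefore polynomial in $n$, and the input length is polynomial in $n$ and $\log T$.

If (15) has a binary solution, then $\max\Phi=0$. Suppose that it has none. For $x\in[0,1]^n$, let $\bar x$ be a nearest binary vector. There are two cases.

- If $\|x-\bar x\|_1\ge1/(2b)$, then $\sum_ix_i(1-x_i)\ge\|x-\bar x\|_1/2\ge1/(4b)$.
- Otherwise, some equation in (15) fails at $\bar x$ by at least $1$. Since $s_{ik}<b$, it fails at $x$ by at least $1/2$.

In both cases, $\Phi(x)\le-1/(4b^r)$. Accuracy $\varepsilon=1/(10b^r)$ therefore decides whether (15) has a binary solution.

An algorithm with exponent $\beta$, which we may take to be nonnegative, would thus solve Subset Sum in time $\mathrm{poly}(n,\log T)\,T^{r\beta/d}$. If $\beta<d/r$, this contradicts [16]. ∎

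## References

[1] Y. Ito and K. Fujimoto, "Second-order sampling-based stability guarantee for data-driven control systems," arXiv:1707.06240.

[2] F. Berkenkamp, R. Moriconi, A. P. Schoellig, and A. Krause, "Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes," *Proc. IEEE CDC*, 2016.

[3] K. Makino and M. Berz, "Taylor models and other validated functional inclusion methods," *Int. J. Pure Appl. Math.*, vol. 4, 2003.

[4] T. Entesari and M. Fazlyab, "Hierarchical end-to-end Taylor bounds for complete neural network verification," arXiv:2605.10621, 2026.

[5] S. Wei, P. Krishnamurthy, and F. Khorrami, "Learning robust control Lyapunov functions through Lipschitz neural networks," arXiv:2607.03713, 2026.

[6] W. Kang and Q. Gong, "Neural network approximations of compositional functions with applications to dynamical systems," arXiv:2012.01698, 2020.

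[7] L. Grüne, "Computing Lyapunov functions using deep neural networks," *J. Comput. Dyn.*, vol. 8, 2021.

[8] U. Bertelè and F. Brioschi, *Nonserial Dynamic Programming*. Academic Press, 1972.

[9] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, vol. 28, 2018.

[10] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[11] W. H. Fleming and W. M. McEneaney, "A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering," *SIAM J. Control Optim.*, vol. 38, 2000.

[12] M. Akian, S. Gaubert, and A. Lakhoua, "The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis," *SIAM J. Control Optim.*, vol. 47, 2008.

[13] N. A. Pierce and M. B. Giles, "Adjoint recovery of superconvergent functionals from PDE approximations," *SIAM Rev.*, vol. 42, 2000.

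[14] J. M. M. van Rooij, H. L. Bodlaender, and P. Rossmanith, "Dynamic programming on tree decompositions using generalised fast subset convolution," *Proc. ESA*, 2009.

[15] K. Jansen and L. Rohwedder, "On integer programming and convolution," *Proc. ITCS*, 2019.

[16] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," *ACM Trans. Algorithms*, vol. 18, 2022.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, 1996.

*Correction: the definition of a monotone convex gate, cited in Theorem 2 as Definition 3, is Definition 5 in Section 3.6. No definition carries the number 3.*
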